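\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When a linear program and one neuron solve the mixed-integer pellet fuelling problem exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive control of a pellet-fuelled tokamak requires the solution of a mixed-integer program, whereas spiking controllers are cheap but in general not optimal.
This paper combines the two for linear radial transport, one launcher and a quadratic tracking cost without hard density limits.
We treat two cases.
In the first, the error is measured in the natural norm of the transport model.
In the second, pellets are deposited in the edge cell, the time weight is exponential, and the total variation of the radial weight is at most its edge value.
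In both cases, an integrate-and-fire neuron driven by the solution of a linear program of polynomial size generates a globally optimal launch schedule.
This holds for every pellet size, and for the expected cost under delay, order-preserving jitter and independent pellet losses.
The second case allows the core to be weighted twice as heavily as the edge, and the factor two is sharp: for every larger rational ratio there is a two-cell model for which the problem, with arbitrary slot times, launch prices and pellet budgets, is NP-hard.
If arrival times are deterministic and each random pellet mass is known before the next launch, the optimal feedback in both cases is a threshold rule, and on a finite scenario tree it is given by one minimum cut.
Hard density limits can be included up to an explicit slack.
\end{abstract}

\section{INTRODUCTION}

The power of a fusion reactor depends strongly on the density of its plasma.
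In large tokamaks this density will be sustained by frozen fuel pellets.
Each pellet raises the density almost instantly, by an amount that the controller cannot adjust.
The controller only decides, at each launch slot, whether to fire.

Two kinds of controller have been proposed for this problem.
The first kind integrates a continuous signal and fires when a threshold is reached.
Jansen, Petri, van Berkel and Heemels prove practical stability of such a neuromorphic controller \cite{Jansen1}, and of sigma-delta modulators \cite{Jansen2}, for a first-order plasma model.
The second kind is model-predictive control (MPC) of the density profile, with one binary variable per slot \cite{Orrico}.
It optimises performance directly, but it needs a mixed-integer quadratic program to be solved in real time.
For the multi-stage version under uncertainty, \cite{Multistage} uses a reduced scenario tree and a penalty homotopy to approach the available computing time.
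The computational burden of MPC is the reason given in \cite{Jansen1} for turning to a neuron.

The same trade-off appears throughout mixed-integer optimal control.
Sum-up rounding, which is an integrate-and-fire rule, turns a relaxed input into a binary one with an error that vanishes with the grid size \cite{Sager}.
For pellets, the grid and the jump size are fixed by the hardware.
Global methods for parabolic equations build on convex relaxations intended for branch-and-bound \cite{Buchheim}, while real-time methods relax part of the horizon \cite{Nurkanovic} or place a modulator after a continuous MPC \cite{Stark}.
Lossless convexification \cite{Lossless} applies when the relaxed optimal input is already extremal, which is not the case when an intermediate density is tracked.

In this paper we show that the trade-off disappears for a class of costs that includes the ordinary squared profile error of a diffusive plasma.
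The mean cost of a neuron's spike train, taken over the initial membrane potential, is then a convex piecewise-linear function of the neuron's input.
Minimising this function solves the mixed-integer problem exactly.
We are not aware of an earlier exact polynomial-time method for the pellet problem, even for the first-order model.

The first contribution is this exactness result (Theorem~\ref{th:exact}), for any number of radial cells and for two classes of weights.
The second is its extension from schedules to feedback laws when pellet masses are random and are measured between launches (Theorem~\ref{th:feedback}).
The third is that the admissible ratio of two between the core and edge weights cannot be enlarged unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:hard}).
We also give guarantees for hard density limits and for arbitrary positive weights (Proposition~\ref{pr:beyond}).

The optimisation tools are classical.
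The costs that we identify are multimodular in the sense of Hajek \cite{Hajek}.
The convex extension and the rounding argument come from that theory \cite{Hajek,AGH,Murota}, and the sign test for quadratic functions can be found in \cite{MM}.
Convex repulsion on a line was studied by Hubbard \cite{Hubbard}.
The cut construction follows \cite{Picard,Ishikawa}, and the monotonicity argument follows \cite{Topkis}.
Threshold rules are known for fixed-size orders in inventories without decay \cite{Gallego}, and for certain deterministic scalar contractions \cite{Dance}.
What we add is the proof that transport models have this structure, the sharp bound on the weights, and a description of feedback laws by pellet number that preserves the structure under random masses.

\section{PRELIMINARIES}

For $s\in\R$, we write $\lfloor s\rfloor$, $\lceil s\rceil$ and $\{s\}:=s-\lfloor s\rfloor$ for the floor, ceiling and fractional part.
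Inequalities between vectors are componentwise, and $z\vee z'$ and $z\wedge z'$ are the componentwise maximum and minimum.
A function $J$ is submodular if $J(z\vee z')+J(z\wedge z')\le J(z)+J(z')$.
The piecewise-linear interpolation of $s^2$ at the integers is the convex function
\begin{equation}\label{eq:psi}
\psi(s):=s^2+\{s\}(1-\{s\})=\max_{l\in\mathbb Z}\big((2l+1)s-l(l+1)\big).
\end{equation}

A cut in a directed graph with nonnegative arc capacities is a set of nodes that contains a given source and excludes a given sink.
Its capacity is the total capacity of the arcs leaving it.
A minimum cut can be found with a number of arithmetic operations that is polynomial in the number of nodes.
Our operation counts take the coefficients of the quadratic cost as given.
The hardness results concern rational inputs written in binary.

\section{HYBRID MODEL FOR THE DENSITY PROFILE WITH PELLET INJECTION}\label{sec:model}

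We divide the plasma into $m\ge1$ radial cells, numbered from the edge ($i=1$) to the core ($i=m$).
Cell $i$ has volume $V_i>0$ and density $n_i$.
During flow,
\begin{equation}\label{eq:cells}
V_i\dot n_i=\Gamma_{i-1}-\Gamma_i-\kappa_iV_in_i+\tilde d_i(t),\qquad
\Gamma_i=D_i^+n_i-D_i^-n_{i+1}\quad(1\le i<m),
\end{equation}
with $\Gamma_0=\Gamma_m=0$.
The coefficients $D_i^\pm>0$ describe diffusion and convection, the loss rates $\kappa_i\ge0$ are not all zero, and $\tilde d$ is a disturbance.
The model of \cite{Jansen1} is the case $m=1$, $\tilde d=0$.

The zero-flux profile $\pi$ is given by $\pi_1=1$ and $\pi_{i+1}=\pi_iD_i^+/D_i^-$.
Put $y_i:=n_i/\pi_i$, $v_i:=V_i\pi_i$, $d_i:=\tilde d_i/v_i$ and $c_i:=D_i^+\pi_i$, with $c_0=c_m=0$.
Then \eqref{eq:cells} becomes
\begin{equation}\label{eq:flow}
\dot y=-Ay+d,\qquad
v_i(Ay)_i=c_{i-1}(y_i-y_{i-1})+c_i(y_i-y_{i+1})+\kappa_iv_iy_i .
\end{equation}
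The matrix $A$ is self-adjoint and positive definite for the inner product $\ip{y}{y'}:=\sum_iv_iy_iy_i'$.
We call the associated norm the natural norm.
Since $-A$ is irreducible with nonnegative off-diagonal entries, all entries of $e^{-tA}$ are positive for $t>0$.

A schedule for $N$ launch slots is a vector $u\in\{0,1\}^N$.
A pellet launched in slot $k$ arrives at time $t_k$, which gives the jump
\begin{equation}\label{eq:jump}
y^+=y+u_k\varphi_k\quad\text{at }t=t_k .
\end{equation}
Let $U_k:=u_1+\dots+u_k$ and $U_0:=0$.
A schedule is \emph{admissible} if
\begin{equation}\label{eq:window}
\underline U_{jk}\le U_k-U_j\le\overline U_{jk},\qquad 0\le j<k\le N,
\end{equation}
for given integers $\underline U_{jk},\overline U_{jk}$.
We assume that an admissible schedule exists.
A centrifuge has equally spaced slots.
A gas gun is described on a fine grid of slots, with $\overline U_{jk}=1$ whenever slots $j+1$ and $k$ are less than a preparation time apart.
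Pellet budgets and unavailable slots also have the form \eqref{eq:window}.

Let $r(t)\in\R^m$ be a reference for $y$, and let $x:=r-y$ be the error.
We write $x^0$ for the error when $u=0$.
It accounts for the initial state, the reference, the disturbance and the pellets already in flight.
The trajectory $x^0$ and the arrival times may be random, with $0\le t_1\le\dots\le t_N$.
The deposits $\varphi_1,\dots,\varphi_N$ are independent of each other and of $(x^0,t_1,\dots,t_N)$.
They have finite second moments and a common mean $\varphi\ge0$, $\varphi\ne0$.
This covers flight delay, jitter, scatter in mass and deposition, and pellet loss ($\varphi_k=0$).

Let $q=\operatorname{diag}(q_1,\dots,q_m)\ge0$ be a radial weight and $\|x\|_q^2:=\ip{x}{qx}$.
Let $\omega:[0,\infty)\to[0,\infty)$ be a nonincreasing time weight, and let $p_k\in\R$ be launch prices.
The objective is to minimise
\begin{equation}\label{eq:cost}
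J(u):=\E\int_0^\infty\omega(t)\|x(t)\|_q^2\,dt+\sum_{k=1}^Np_ku_k
\end{equation}
over all admissible schedules.
We assume $J(0)<\infty$ and denote the minimum by $J^\star$.
An indicator function $\omega$ gives a finite horizon.
If $\omega\equiv1$ and $r$ follows the flow \eqref{eq:flow} after the last arrival, the tail of the integral is the usual Lyapunov terminal penalty.

\section{NEUROMORPHIC PREDICTIVE CONTROLLER}

The controller consists of a neuron and a program that computes its input $\nu\in[0,1]^N$.
The membrane potential starts at $\xi_0=\theta\in[0,1)$ and increases by $\nu_k$ before slot $k$.
The neuron fires if the potential has reached one, and it resets by subtraction, as in the sigma-delta variant of \cite{Jansen2}:
\begin{equation}\label{eq:neuron}
u_k=\begin{cases}1&\text{if }\xi_{k-1}+\nu_k\ge1\\0&\text{otherwise,}\end{cases}
\qquad \xi_k=\xi_{k-1}+\nu_k-u_k .
\end{equation}
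We denote the resulting schedule by $u^\theta(\nu)$.

To define the input, consider the overlap of two pellet responses,
\begin{equation}\label{eq:K}
K(s,t):=\int_t^\infty\omega(\sigma)\,\ip{e^{-(\sigma-s)A}\varphi}{qe^{-(\sigma-t)A}\varphi}\,d\sigma,\qquad 0\le s\le t .
\end{equation}
Let $Q$ be the symmetric matrix with $Q_{ab}:=\E K(t_a,t_b)$ for $a\le b$.
Expanding \eqref{eq:cost} and using $u_k^2=u_k$ gives
\begin{equation}\label{eq:quad}
J(u)=J(0)+\beta^\top u+u^\top Qu,
\end{equation}
where
\[
\beta_k:=p_k+\E\int_{t_k}^\infty\omega(\sigma)\Big(\|e^{-(\sigma-t_k)A}(\varphi_k-\varphi)\|_q^2-2\ip{x^0(\sigma)}{qe^{-(\sigma-t_k)A}\varphi}\Big)d\sigma .
\]
With the convention $Q_{0,b}=Q_{a,N+1}=0$, define the \emph{window weights}
\begin{equation}\label{eq:w}
w_{jk}:=Q_{j+1,k}-Q_{j,k}-Q_{j+1,k+1}+Q_{j,k+1},\qquad0\le j<k\le N .
\end{equation}
Put $S_k:=\nu_1+\dots+\nu_k$ and $S_0:=0$.
Let $\mathcal P$ be the polytope of all $\nu\in[0,1]^N$ for which $S$ satisfies the inequalities \eqref{eq:window}.
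The input of the neuron is a solution of
\begin{equation}\label{eq:LP}
\min_{\nu\in\mathcal P}L(\nu),\qquad
L(\nu):=J(0)+\beta^\top\nu+\sum_{0\le j<k\le N}w_{jk}\,\psi(S_k-S_j).
\end{equation}
The ordinary continuous relaxation of \eqref{eq:quad} is obtained by replacing $\psi(s)$ with $s^2$, see \eqref{eq:windows} below.
The additional term $\{s\}(1-\{s\})$ is the cost of asking for a fractional number of pellets in a window.

\section{MAIN ANALYSIS}

We first state the exactness result. All proofs are given in the Appendix.

\begin{theorem}\label{th:exact}
Consider the problem of Section~\ref{sec:model} and suppose that one of the following conditions holds.
\begin{itemize}
\item[(A)] $q_1=\dots=q_m$.
\item[(B)] The mean deposit $\varphi$ vanishes outside the edge cell, $\omega(t)=e^{-\gamma t}$ with $\gamma\ge0$, and
\begin{equation}\label{eq:TV}
\sum_{i=1}^{m-1}|q_{i+1}-q_i|\le q_1 .
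\end{equation}
\end{itemize}
Then all $w_{jk}$ are nonnegative, and \eqref{eq:LP} is a linear program with $O(N^2)$ variables, $O(N^3)$ constraints and optimal value $J^\star$.
For every solution $\nu$ and every $\theta\in[0,1)$, the schedule $u^\theta(\nu)$ is admissible and
\[
J\big(u^\theta(\nu)\big)=J^\star .
\]
An optimal schedule can also be found by one minimum cut in a graph with $N^2+2$ nodes.
\end{theorem}

The theorem places no restriction on the pellet size, the slot spacing or the reference.
The number of cells affects only the computation of $Q$ and $\beta$.

Condition (A) allows any deposition profile.
In the original variables it penalises $\sum_iV_i(n_i-n_i^{\rm ref})^2/\pi_i$.
For pure diffusion, where $D_i^+=D_i^-$, this is the ordinary squared error integrated over the plasma volume.
Condition (B) describes shallow deposition and leaves freedom in the weight.
It holds for every weight that decreases towards the core.
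For a weight that increases towards the core, it reads $q_m\le2q_1$.
With inward convection, the ordinary squared error corresponds to $q=\operatorname{diag}(\pi)$, so it is covered if $\pi_m\le2$.

If the optimal schedule is unique, the solution of \eqref{eq:LP} is already binary.
The neuron is needed when there are ties, when the solver is stopped early, or when constraints are added.
For every $\nu\in\mathcal P$ it produces at most $N+1$ different schedules as $\theta$ varies, and the best of them costs at most $L(\nu)$.

\begin{rem}
The proof uses the plant only through $w\ge0$, and this property is preserved under averaging.
The theorem therefore holds for the mean cost over finitely many transport models that each satisfy (A) or (B).
The proof of case (A) also applies to the Dirichlet heat equation on a bounded domain in any dimension, with $\varphi\in L^2$.
It covers one on/off source that is constant on the intervals of a uniform time grid: take $t_k$ uniformly distributed on the $k$th interval and absorb the diagonal terms into $\beta$.
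This is the single-switch problem of \cite{Buchheim} on a grid, with \eqref{eq:window} in place of its switching constraints.
\end{rem}

Theorem~\ref{th:exact} solves the problem that an MPC poses at one slot.
A multi-stage controller also plans how it will react to later information, such as a lost pellet.
To model this, let the $t_k$ be deterministic, and let the $i$th \emph{launched} pellet deposit $\mu_i\varphi$.
The delivered masses $\mu_i\ge0$ have finite second moments, and their joint law with $x^0$ is arbitrary.
Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N$ be $\sigma$-algebras that describe the external information at the slots, with $\mathcal F_1$ trivial.
Define
\[
\mathcal G_{ik}:=\mathcal F_k\vee\sigma(\mu_1,\dots,\mu_{i-1}),\qquad 1\le i,k\le N .
\]
A \emph{feedback law} is a family of $\mathcal G_{ik}$-measurable binary decisions $f_{ik}$, and it sets $u_k=f_{ik}$ when $U_{k-1}=i-1$.
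It is admissible if \eqref{eq:window} holds for every outcome.
Its cost is \eqref{eq:cost}, with the prices included in the expectation.

Thus, whenever the controller can launch, it knows what all earlier pellets delivered.
This is the case if the density jumps are measured and the flight time is shorter than the preparation time.
Density measurements with additive noise can be included in $\mathcal F_k$, because the known pellet contributions can be subtracted from them.

\begin{theorem}\label{th:feedback}
Consider this feedback problem under (A) or (B).
\begin{itemize}
\item[(i)] If the set $\Omega$ of outcomes is finite, an optimal admissible feedback law is given by one minimum cut in a graph with at most $N^2|\Omega|+2$ nodes.
\item[(ii)] Let $\chi=\varphi$ or, under (A), let $\chi\ge0$ be arbitrary. Suppose that both values of $u_1$ are possible. For $a\in\{0,1\}$, let $J_a^\star(s)$ be the infimal cost over admissible feedback laws with $u_1=a$, when $s\chi$ is added to the initial profile $y(0)$. Then $J_1^\star(s)-J_0^\star(s)$ is nondecreasing in $s\in\R$. Hence there is a threshold $s^\star\in[-\infty,\infty]$ such that launching is optimal for $s<s^\star$ and waiting is optimal for $s>s^\star$.
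\end{itemize}
\end{theorem}

Part (i) is polynomial in the size of the scenario tree, which may itself be large.
Part (ii) needs no finiteness.
Consider, for example, the first-order model of \cite{Jansen1} with independent, identically distributed masses and no constraints beyond one pellet per slot.
The density is then the state of a Markov decision problem, and (ii) applies at every slot.
Firing when the density is below a slot-dependent level is therefore optimal among all causal controllers, for every loss probability.

We now show that a restriction on the weights is unavoidable.
Define
\begin{equation}\label{eq:R2}
R_2:=\ip{A\varphi}{q\varphi}-\int_0^\infty\|Ae^{-tA}\varphi\|_q^2\,dt .
\end{equation}

\begin{theorem}\label{th:hard}
Fix a model \eqref{eq:cells}, a deposit $\varphi$ and a weight $q$, all with rational entries, and let $\omega\equiv1$ and $x^0=0$.
If $R_2<0$, it is NP-hard to find an optimal schedule for identical pellets, given deterministic arrival times, prices and constraints \eqref{eq:window}.
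The same holds for equally spaced arrival times if the spacing and deterministic masses $\mu_i$ are part of the input.
Moreover, $R_2<0$ holds
\begin{itemize}
\item[(i)] for every model, if $q\ne0$ and $q\varphi=0$;
\item[(ii)] for every rational $\rho>2$, in some two-cell model with edge deposition and $(q_1,q_2)=(1,\rho)$.
\end{itemize}
\end{theorem}

For edge deposition and weights that increase towards the core, Theorems~\ref{th:exact} and~\ref{th:hard} locate the boundary exactly.
Up to $q_m/q_1=2$, every transport model leads to a linear program.
For any larger rational ratio, some model leads to an NP-hard problem.
By (i), penalising only cells that the pellets do not reach directly is hard for every model.
The choice of the weight can thus decide whether the MPC problem is tractable.
The reductions are from \textsc{Subset Sum} and use data of high precision, so they do not exclude good approximations.

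The last result concerns problems outside the scope of Theorem~\ref{th:exact}.
A limit on the predicted mean density, in one cell at one time, has the form
\begin{equation}\label{eq:limit}
\sum_{k=1}^Nh_{lk}u_k\le\bar y_l .
\end{equation}
Put $\delta_l:=\frac12\sum_{k=0}^N|h_{l,k+1}-h_{lk}|$, where $h_{l0}=h_{l,N+1}=0$.
If $h_{lk}$ is nonnegative and unimodal in $k$, then $\delta_l=\max_kh_{lk}$ is the largest contribution of one pellet.

\begin{proposition}\label{pr:beyond}
Consider the problem of Section~\ref{sec:model}.
\begin{itemize}
\item[(i)] Assume (A) or (B), and impose finitely many limits \eqref{eq:limit} that some admissible schedule satisfies. Let $\nu$ solve \eqref{eq:LP} with these limits imposed on $\nu$. The cheapest schedule $u^\theta(\nu)$ is admissible, costs no more than any admissible schedule that satisfies the limits, and exceeds limit $l$ by at most $\delta_l$. Without this slack the problem is NP-hard, already for $m=1$ and one limit, when arrival times, prices and constraints are arbitrary.
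\item[(ii)] Let all $q_i$ be positive, and put $\rho:=\max_iq_i/\min_iq_i$. Let $J_{\rm rel}$ be the minimum over $\mathcal P$ of the right-hand side of \eqref{eq:quad}. One convex quadratic program and one minimum cut give an admissible schedule $u$ with
$J(u)-J_{\rm rel}\le\rho\,(J^\star-J_{\rm rel})$.
\end{itemize}
\end{proposition}

\section{NUMERICAL EXAMPLE}

The following example can be checked by hand.
Take the first-order model with identical pellets, zero prices and three slots, between which the density decays by a factor five.
After scaling, $Q_{ab}=5^{-|a-b|}$, and \eqref{eq:w} gives
\[
(w_{01},w_{12},w_{23},w_{02},w_{13},w_{03})=\tfrac1{25}(20,16,20,4,4,1).
\]
Let $x^0$ be the response to two thirds of a pellet in each slot.
Then $J(u)=(u-\nu^\circ)^\top Q(u-\nu^\circ)$, with $\nu^\circ=(\frac23,\frac23,\frac23)$.

The ordinary relaxation returns $\nu^\circ$.
Since $S_3=2$, a neuron with this input fires exactly twice, whatever its initial potential.
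The resulting cost is $112/225$ for $u=(1,0,1)$, and $136/225$ for $(1,1,0)$ and $(0,1,1)$.
Schedules with fewer pellets cost at least $193/225$.
The optimum is $u=(1,1,1)$, with cost $97/225$, and this is the solution of \eqref{eq:LP}.
Hence no initialisation of the modulator makes the ordinary relaxation exact, and the correction term in \eqref{eq:psi} is needed.

\section{CONCLUSIONS}

For linear transport, one launcher and weights satisfying (A) or (B), the quadratic pellet scheduling problem is solved exactly by a linear program followed by one neuron.
The same structure gives optimal feedback laws when masses are measured between launches, and the ratio of two in (B) is sharp.
Several questions remain open.

\paragraph{Regular slots}
Theorem~\ref{th:hard} needs irregular slots or unequal masses.
It does not settle the complexity of core-heavy weights for identical pellets on a regular grid.

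\paragraph{Several pellets in flight}
Theorem~\ref{th:exact} allows any delay, but Theorem~\ref{th:feedback} does not cover launches made while earlier masses are still unknown.

\paragraph{Other plants}
Nonlinear transport and launchers with different deposition profiles are not covered.
For an identified linear model, such as that of \cite{Multistage}, the sign of \eqref{eq:w} has to be checked.

\paragraph{Implementation}
We have not measured computation times or analysed the stability of a receding-horizon implementation.

\section*{APPENDIX}

\noindent\textbf{Proof of Theorem~\ref{th:exact}.}

\medskip\noindent\textbf{The cost as a sum over windows}

Telescoping \eqref{eq:w} gives $\sum_{j=0}^{a-1}\sum_{k=b}^Nw_{jk}=Q_{ab}$ for $1\le a\le b\le N$.
The window $\{j+1,\dots,k\}$ contains both $a$ and $b$ exactly when $j<a$ and $k\ge b$.
Therefore, for every $\nu\in\R^N$ with partial sums $S_k$,
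\begin{equation}\label{eq:windows}
\nu^\top Q\nu=\sum_{0\le j<k\le N}w_{jk}(S_k-S_j)^2 .
\end{equation}
In particular, $L=J$ on binary vectors.

\medskip\noindent\textbf{Sign of the window weights}

Let $\eta^{(1)},\dots,\eta^{(m)}$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_l>0$.
We claim that
\begin{equation}\label{eq:modal}
K(s,t)=\sum_{l=1}^me^{\lambda_ls}g_l(t)\quad(s\le t),\qquad\text{with every $g_l$ nonnegative and nonincreasing.}
\end{equation}
Given \eqref{eq:modal}, and reading $e^{\lambda_lt_0}$ and $g_l(t_{N+1})$ as zero, we get
\[
w_{jk}=\E\sum_{l=1}^m\big(e^{\lambda_lt_{j+1}}-e^{\lambda_lt_j}\big)\big(g_l(t_k)-g_l(t_{k+1})\big)\ge0 .
\]

Under (A), expanding both factors in \eqref{eq:K} gives \eqref{eq:modal} with
\[
g_l(t)=q_1\ip{\eta^{(l)}}{\varphi}^2\,e^{-\lambda_lt}\int_0^\infty\omega(t+\sigma)e^{-2\lambda_l\sigma}d\sigma .
\]
Under (B), expanding only the first factor gives
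\begin{equation}\label{eq:gB}
g_l(t)=e^{-(\lambda_l+\gamma)t}\,\ip{\eta^{(l)}}{\varphi}\,\ip{\eta^{(l)}}{q(A+\lambda_l+\gamma)^{-1}\varphi}.
\end{equation}
It remains to show that the product of the two inner products in \eqref{eq:gB} is nonnegative.

\medskip\noindent\textbf{A Wronskian bound for edge deposition}

Fix an eigenpair $(\lambda,\eta)$ and choose the sign of $\eta$ so that $\eta_1\ge0$.
By scaling, take $\varphi=(1/v_1,0,\dots,0)$, so that $\ip{\eta}{\varphi}=\eta_1$.
Put $\lambda':=\lambda+\gamma$ and
\[
f:=(A+\lambda')^{-1}\varphi=\int_0^\infty e^{-\lambda't}e^{-tA}\varphi\,dt\ge0 .
\]
We must show that $\ip{\eta}{qf}\ge0$.
Summing $v_i((A+\lambda')f)_i=0$ over $i>k$, for $1\le k<m$, gives
\begin{equation}\label{eq:fmono}
c_k(f_k-f_{k+1})=\sum_{i>k}(\kappa_i+\lambda')v_if_i\ge0 .
\end{equation}
For $y\in\R^m$ and $1\le k<m$, define
\begin{equation}\label{eq:W}
W_k(y):=c_k\big((y_{k+1}-y_k)f_k+y_k(f_k-f_{k+1})\big),
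\end{equation}
and put $W_m(y):=0$.
Summation by parts in \eqref{eq:flow}, followed by $Af=\varphi-\lambda'f$, gives
\begin{equation}\label{eq:green}
W_k(y)=\sum_{i\le k}v_i\big(y_i(Af)_i-(Ay)_if_i\big)=y_1-\sum_{i\le k}v_i\big((A+\lambda')y\big)_if_i,\qquad1\le k\le m .
\end{equation}
Take $y=\eta$ and put $W_0(\eta):=\eta_1$.
Then $(\lambda+\lambda')v_i\eta_if_i=W_{i-1}(\eta)-W_i(\eta)$ for all $i$, and hence
\begin{equation}\label{eq:abel}
(\lambda+\lambda')\ip{\eta}{qf}=q_1\eta_1+\sum_{k=1}^{m-1}(q_{k+1}-q_k)W_k(\eta).
\end{equation}

To bound $W_k(\eta)$, we compare $\eta$ with a vector $\hat\eta$ that does not oscillate.
The first of the following identities is the eigenvalue equation summed over $i\le k$.
The second, with $\hat\eta_1:=\eta_1$, defines $\hat\eta$:
\[
c_k(\eta_{k+1}-\eta_k)=\sum_{i\le k}(\kappa_i-\lambda)v_i\eta_i,\qquad
c_k(\hat\eta_{k+1}-\hat\eta_k)=\sum_{i\le k}(\kappa_i+\lambda')v_i\hat\eta_i,\qquad 1\le k<m .
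\]
Since $|\kappa_i-\lambda|\le\kappa_i+\lambda'$, induction on $k$ gives
$|\eta_k|\le\hat\eta_k$ and $|\eta_{k+1}-\eta_k|\le\hat\eta_{k+1}-\hat\eta_k$.
Together with $f\ge0$, \eqref{eq:fmono} and \eqref{eq:W}, this gives $|W_k(\eta)|\le W_k(\hat\eta)$.
By construction, $((A+\lambda')\hat\eta)_i=0$ for $i<m$.
Thus \eqref{eq:green} yields $W_k(\hat\eta)=\eta_1$ for $k<m$.
From \eqref{eq:abel} and \eqref{eq:TV} we conclude that
\[
(\lambda+\lambda')\ip{\eta}{qf}\ge\eta_1\Big(q_1-\sum_{k=1}^{m-1}|q_{k+1}-q_k|\Big)\ge0 .
\]
This proves \eqref{eq:modal}, and hence $w\ge0$, in both cases.

Because $w\ge0$, each $\psi(S_k-S_j)$ in \eqref{eq:LP} can be replaced by a variable that is bounded below by the affine functions in \eqref{eq:psi} with $0\le l<k-j$.
This gives a linear program of the stated size.

\medskip\noindent\textbf{Mean cost of the neuron}

Let $\nu\in\mathcal P$.
By induction in \eqref{eq:neuron}, $\xi_k=\theta+S_k-U_k\in[0,1)$, so $U_k=\lfloor\theta+S_k\rfloor$.
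Consequently, $[0,1)$ splits into at most $N+1$ half-open intervals of positive length on which $u^\theta(\nu)$ is constant.

Put $s:=S_k-S_j$.
The integer $U_k-U_j=s+\xi_j-\xi_k$ differs from $s$ by less than one, so it equals $\lfloor s\rfloor$ or $\lceil s\rceil$.
Since the bounds in \eqref{eq:window} are integers, $u^\theta(\nu)$ is admissible.
Moreover, $\int_0^1U_k\,d\theta=S_k$, so the mean of $U_k-U_j$ over $\theta$ is $s$.
The function $\psi$ is affine on $[\lfloor s\rfloor,\lceil s\rceil]$ and equals the square at the endpoints.
The mean of $(U_k-U_j)^2$ is therefore $\psi(s)$.
By \eqref{eq:quad} and \eqref{eq:windows},
\begin{equation}\label{eq:mean}
\int_0^1J\big(u^\theta(\nu)\big)\,d\theta=L(\nu).
\end{equation}

If $\nu$ solves \eqref{eq:LP}, then $L(\nu)\le J^\star$, because $L=J$ on admissible schedules.
The integrand in \eqref{eq:mean} is at least $J^\star$, and it takes each of its values on an interval of positive length.
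It therefore equals $J^\star$ for every $\theta$, and $L(\nu)=J^\star$.
The statement about a minimum cut follows from the construction in the next proof, applied to \eqref{eq:quad} and \eqref{eq:windows} with one outcome and $\mu_i=1$.
That construction uses only $w\ge0$.\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem~\ref{th:feedback}.}

\medskip\noindent\textbf{Describing feedback laws by pellet number}

Let $z_{ik}:=1$ if $U_k\ge i$, and $z_{ik}:=0$ otherwise.
The entries with $1\le i,k\le N$ are the variables.
The others are constants: $z_{ik}=1$ for $i\le0$, $z_{ik}=0$ for $i>N$, and $z_{i0}=0$ for $i\ge1$.
Under a feedback law,
\[
z_{ik}=z_{i,k-1}+(z_{i-1,k-1}-z_{i,k-1})f_{ik}.
\]
Since $\mathcal G_{ik}$ increases in both indices, induction shows that $z_{ik}$ is $\mathcal G_{ik}$-measurable.
Conversely, a random schedule with this measurability property is generated by the law $f_{ik}:=z_{ik}$.

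A binary array $z$ describes integers $U_k$ exactly when $z_{i+1,k}\le z_{ik}$ for all $i,k$.
The conditions $u_k\in\{0,1\}$ and \eqref{eq:window} are all of the form $U_k-U_j\le b$, with $b$ an integer and $j,k$ in either order.
Such a condition is equivalent to
\begin{equation}\label{eq:impl}
z_{ik}\le z_{i-b,j},\qquad 0\le i\le N .
\end{equation}
Admissible feedback laws thus correspond to measurable arrays that satisfy inequalities between pairs of entries.
This set of arrays is closed under $\vee$ and $\wedge$.

\medskip\noindent\textbf{The cost as a cut}

Let $M_k:=\sum_{i=1}^N\mu_iz_{ik}$ be the mass delivered by the pellets of the first $k$ slots.
By \eqref{eq:windows}, the cost is
\begin{equation}\label{eq:Jz}
J(z)=J(0)+\E\Big[\sum_kp_ku_k-2\sum_k\ell_k(M_k-M_{k-1})+\sum_{j<k}w_{jk}(M_k-M_j)^2\Big],
\end{equation}
where $\ell_k:=\int_{t_k}^\infty\omega(\sigma)\ip{x^0(\sigma)}{qe^{-(\sigma-t_k)A}\varphi}d\sigma$.
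The first two sums are linear in $z$.
For $i\le l$, pellets $i$ and $l$ are both launched in slots $j+1,\dots,k$ exactly when $z_{ij}=0$ and $z_{lk}=1$.
Hence
\begin{equation}\label{eq:cut}
(M_k-M_j)^2=\sum_i\mu_i^2(1-z_{ij})z_{ik}+2\sum_{i<l}\mu_i\mu_l(1-z_{ij})z_{lk}.
\end{equation}
Each product $(1-z_{ij})z_{lk}$ is submodular and enters \eqref{eq:Jz} with a nonnegative coefficient.
So $J$ is submodular on the admissible arrays.

Let $\Omega$ be finite.
Create one node for each pair $(i,k)$ and each atom of $\mathcal G_{ik}$.
A node belongs to the cut when $z_{ik}=1$ on its atom.
The constants one and zero are represented by the source and the sink.
For each outcome, add the following arcs between the nodes whose atoms contain it, with finite capacities multiplied by its probability.
\begin{itemize}
\item A term $c(1-z_{ij})z_{lk}$ with $c\ge0$ gives an arc of capacity $c$ from $(l,k)$ to $(i,j)$.
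\item A term $cz_{ik}$ gives an arc of capacity $c$ to the sink if $c>0$, and an arc of capacity $-c$ from the source if $c<0$.
\item An inequality between two entries gives an arc of infinite capacity from its left-hand entry to its right-hand entry.
\end{itemize}
The cuts of finite capacity are exactly the admissible arrays, and their capacity equals $J(z)$ up to a constant.
This proves (i).

\medskip\noindent\textbf{Monotonicity in the initial profile}

Adding $s\chi$ to $y(0)$ replaces $x^0(t)$ by $x^0(t)-se^{-tA}\chi$.
The cost becomes $J(z;s)=J(z)+C(s)+2s\Lambda(z)$, where $C(s)$ does not depend on $z$,
\[
\Lambda(z):=\E\sum_{k=1}^NM_k\big(K_\chi(t_k)-K_\chi(t_{k+1})\big),\qquad
K_\chi(t):=\int_t^\infty\omega(\sigma)\ip{e^{-\sigma A}\chi}{qe^{-(\sigma-t)A}\varphi}d\sigma,
\]
and $K_\chi(t_{N+1}):=0$.
The function $K_\chi$ is nonnegative and nonincreasing.
For $\chi=\varphi$ this follows from \eqref{eq:modal}, since $K_\varphi=K(0,\cdot)$.
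Under (A), self-adjointness and a change of variable give
\[
K_\chi(t)=\frac{q_1}2\int_t^\infty\omega\Big(\frac{t+\sigma}2\Big)\ip{\chi}{e^{-\sigma A}\varphi}\,d\sigma ,
\]
whose integrand is nonnegative and nonincreasing in $t$ when $\chi\ge0$.
Therefore $\Lambda$ is nondecreasing in $z$.

Let $s\le s'$, and let $z$ and $z'$ be admissible, with first decisions zero and one, respectively.
Then $z\vee z'$ launches in the first slot and $z\wedge z'$ does not.
Submodularity of $J(\cdot\,;s)$ and $\Lambda(z\wedge z')\le\Lambda(z')$ give
\[
J_1^\star(s)+J_0^\star(s')\le J(z\vee z';s)+J(z\wedge z';s')\le J(z;s)+J(z';s').
\]
Taking the infimum over $z$ and $z'$ yields $J_1^\star(s)-J_0^\star(s)\le J_1^\star(s')-J_0^\star(s')$, which proves (ii).\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem~\ref{th:hard}.}

\medskip\noindent\textbf{Expansion of the overlap}

Let $P:=\int_0^\infty e^{-tA}qe^{-tA}dt$.
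It is the unique solution of $AP+PA=q$, so it has rational entries.
We have $K(s,t)=R(t-s)$ with $R(t):=\ip{e^{-tA}\varphi}{P\varphi}$.
The numbers $R(0)$, $R'(0)$ and $R''(0)$ are rational, $R'''$ is bounded on $[0,\infty)$, and
\[
R''(0)=\ip{A\varphi}{AP\varphi}=\ip{A\varphi}{q\varphi}-\ip{A\varphi}{PA\varphi}=R_2 .
\]

\medskip\noindent\textbf{Reduction from Subset Sum}

Given positive integers $a_1,\dots,a_n,B$, it is NP-complete to decide whether $\sum_ia_i\zeta_i=B$ for some $\zeta\in\{0,1\}^n$ \cite{GJ}.
Take $N=2n$ and impose $U_{2i}=i$ for all $i$.
Pellet $i$ then uses slot $2i-1+\zeta_i$, where $\zeta\in\{0,1\}^n$ is free.
We write its arrival time as $\varepsilon s_i$, put $\bar a:=1+\sum_ia_i$, and choose the data in one of two ways:
\begin{align}
\mu_i&=1,& s_i&=i\bar a+a_i\zeta_i &&\text{(identical pellets)},\label{eq:red1}\\
\mu_i&=a_i,& s_i&=2i-1+\zeta_i &&\text{(equally spaced slots)}.\label{eq:red2}
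\end{align}
In both cases $s_1<\dots<s_n$, and $\sum_i\mu_is_i$ equals $\sum_ia_i\zeta_i$ plus a constant.
With $\bar\mu:=\sum_i\mu_i$, Taylor's formula gives the tracking cost
\begin{align*}
\sum_{i,l}\mu_i\mu_lR(\varepsilon|s_i-s_l|)
={}&\bar\mu^2R(0)+2\varepsilon R'(0)\sum_{i<l}\mu_i\mu_l(s_l-s_i)\\
&+\varepsilon^2R_2\Big(\bar\mu\sum_i\mu_is_i^2-\big(\textstyle\sum_i\mu_is_i\big)^2\Big)+\mathcal E(\zeta),
\end{align*}
where $|\mathcal E(\zeta)|\le C\varepsilon^3\bar\mu^2(2n\bar a)^3$ and $C$ depends only on the fixed model.
Since $\zeta_i^2=\zeta_i$ and $R_2<0$, this cost equals
\[
\varepsilon^2|R_2|\Big(\sum_ia_i\zeta_i-B\Big)^2+\mathcal E(\zeta)
\]
plus an affine function of $\zeta$ with rational coefficients.
Choose a rational $\varepsilon>0$ of polynomial bit length such that $|\mathcal E|<\varepsilon^2|R_2|/2$.
Put $p_{2i-1}=0$, and let $p_{2i}$ cancel the coefficient of $\zeta_i$ in the affine function.
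Every optimal schedule then minimises the integer $(\sum_ia_i\zeta_i-B)^2$, and so it decides the instance.

\medskip\noindent\textbf{Models with $R_2<0$}

In case (i), the first term of \eqref{eq:R2} vanishes.
If the integral also vanished, $qe^{-tA}\varphi$ would be constant in $t$, and hence equal to $q\varphi=0$.
This is impossible, because $q\ne0$ and all entries of $e^{-tA}\varphi$ are positive for $t>0$.

In case (ii), take a rational $v\in(0,\rho-2)$ and set $(V_1,V_2)=(1,v)$, $D_1^\pm=v/(1+v)$, $\kappa_1=\kappa_2=\kappa$ and $\varphi=(1,0)$.
The eigenvalues of $A$ are $\lambda_1=\kappa$ and $\lambda_2=1+\kappa$, and
\[
(1+v)\,e^{-tA}\varphi=e^{-\lambda_1t}(1,1)+e^{-\lambda_2t}(v,-1).
\]
Substitution in \eqref{eq:K} gives
\[
(1+v)^2R_2=\frac{\lambda_1(1+\rho v)}2+\frac{\lambda_2v(v+\rho)}2+v(1-\rho)\frac{\lambda_1^2+\lambda_2^2}{\lambda_1+\lambda_2}.
\]
As $\kappa\downarrow0$, this tends to $v(2+v-\rho)/2<0$.
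Any sufficiently small rational $\kappa>0$ therefore gives $R_2<0$.\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Proposition~\ref{pr:beyond}.}

\medskip\noindent\textbf{Density limits}

Every admissible schedule $u$ that satisfies the limits is feasible for the constrained linear program, so $L(\nu)\le J(u)$.
By \eqref{eq:mean}, the cheapest $u^\theta(\nu)$ costs at most $L(\nu)$, and it is admissible.
Since $u_k-\nu_k=\xi_{k-1}-\xi_k$ and $\xi_k\in[0,1)$, this schedule satisfies
\[
\sum_{k=1}^Nh_{lk}(u_k-\nu_k)=\sum_{k=0}^N(h_{l,k+1}-h_{lk})\big(\xi_k-\tfrac12\big)\le\delta_l .
\]

For the hardness claim, take $m=1$, $V_1=\kappa_1=\varphi=q=1$, $\omega\equiv1$, $r=d=0$ and $y(0)=0$, with the construction \eqref{eq:red1}.
The density at time $\varepsilon(n+1)\bar a$ is
\[
\sum_ie^{-\varepsilon((n+1)\bar a-s_i)}=C_\varepsilon+\varepsilon\sum_ia_i\zeta_i+\mathcal E(\zeta),
\]
with $C_\varepsilon$ rational and $0\le\mathcal E\le n\varepsilon^2(n+1)^2\bar a^2/2$.
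Choose $\varepsilon$ so that $\mathcal E<\varepsilon/2$.
The limit $C_\varepsilon+\varepsilon(B+\frac12)$ is then equivalent to $\sum_ia_i\zeta_i\le B$.
The tracking cost lies in $[0,n^2/2]$.
With $p_{2i-1}=0$ and $p_{2i}=-n^2a_i$, an optimal schedule therefore maximises $\sum_ia_i\zeta_i$ subject to this bound, which decides \textsc{Subset Sum}.

\medskip\noindent\textbf{Arbitrary positive weights}

Let $F$ be the right-hand side of \eqref{eq:quad}, and let $\nu^\circ$ minimise it over $\mathcal P$.
Let $Q'$ be the matrix $Q$ for the constant weight $\min_iq_i$.
Both are expected Gram matrices of the same responses, so $0\preceq Q'\preceq Q\preceq\rho Q'$.
Define
\[
G(u):=\nabla F(\nu^\circ)^\top(u-\nu^\circ)+(u-\nu^\circ)^\top Q'(u-\nu^\circ).
\]
The first term is nonnegative on $\mathcal P$, by optimality of $\nu^\circ$.
Hence $G(u)\le J(u)-J_{\rm rel}\le\rho\,G(u)$ for every admissible $u$.
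Since the prices in Theorem~\ref{th:exact} are arbitrary, case (A) gives an admissible minimiser $u$ of $G$ by one minimum cut.
If $u^\star$ minimises $J$, then
\[
J(u)-J_{\rm rel}\le\rho\,G(u)\le\rho\,G(u^\star)\le\rho\,(J^\star-J_{\rm rel}).
\]
\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Jansen1} L.L.T.C. Jansen, E. Petri, M. van Berkel and W.P.M.H. Heemels, ``Nuclear fusion plasma fuelling with ice pellets using a neuromorphic controller,'' arXiv:2509.02147, 2025.
\bibitem{Jansen2} L.L.T.C. Jansen, E. Petri, M. van Berkel and W.P.M.H. Heemels, ``Fuelling fusion plasmas with pellets: Can neuromorphic control outperform Sigma-Delta modulation?'' arXiv:2604.26476, 2026.
\bibitem{Orrico} C.A. Orrico et al., ``Mixed-integer MPC strategies for fueling and density control in fusion tokamaks,'' \emph{IEEE Control Systems Letters}, vol.~7, 2023.
\bibitem{Multistage} ``MPC strategies for density profile control with pellet fueling in nuclear fusion tokamaks under uncertainty,'' arXiv:2510.04784, 2025.
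\bibitem{Sager} S. Sager, H.G. Bock and M. Diehl, ``The integer approximation error in mixed-integer optimal control,'' \emph{Mathematical Programming}, vol.~133, 2012.
\bibitem{Buchheim} C. Buchheim, A. Gr\"utering and C. Meyer, ``Parabolic optimal control problems with combinatorial switching constraints, Part I: Convex relaxations,'' arXiv:2203.07121, 2022.
\bibitem{Nurkanovic} A. Nurkanovi\'c, ``Real-time nonlinear mixed-integer model predictive control with horizon-tail relaxations,'' arXiv:2611.09187, 2026.
\bibitem{Stark} F. Stark, J. Middelberg and S. Vyas, ``Mixed-integer vs.\ continuous model predictive control for binary thrusters: A comparative study,'' arXiv:2603.19796, 2026.
\bibitem{Lossless} F. Arenas-Uribe, H.A. Poonawala and J.B. Hoagg, ``Geometric conditions for lossless convexification in linear optimal control with discrete-valued inputs: Real-time implementation for spacecraft rendezvous,'' arXiv:2511.07711, 2025.
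\bibitem{Hajek} B. Hajek, ``Extremal splittings of point processes,'' \emph{Mathematics of Operations Research}, vol.~10, 1985.
\bibitem{AGH} E. Altman, B. Gaujal and A. Hordijk, ``Multimodularity, convexity, and optimization properties,'' \emph{Mathematics of Operations Research}, vol.~25, 2000.
\bibitem{Murota} K. Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{MM} S. Moriguchi and K. Murota, ``On fundamental operations for multimodular functions,'' \emph{Journal of the Operations Research Society of Japan}, vol.~62, 2019.
\bibitem{Hubbard} J. Hubbard, ``Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts,'' \emph{Physical Review B}, vol.~17, 1978.
\bibitem{Picard} J.-C. Picard and H.D. Ratliff, ``Minimum cuts and related problems,'' \emph{Networks}, vol.~5, 1975.
\bibitem{Ishikawa} H. Ishikawa, ``Exact optimization for Markov random fields with convex priors,'' \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, vol.~25, 2003.
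\bibitem{Topkis} D.M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Operations Research}, vol.~26, 1978.
\bibitem{Gallego} G. Gallego and L.B. Toktay, ``All-or-nothing ordering under a capacity constraint,'' \emph{Operations Research}, vol.~52, 2004.
\bibitem{Dance} C.R. Dance and T. Silander, ``Optimal policies for observing time series and related restless bandit problems,'' \emph{Journal of Machine Learning Research}, vol.~20, 2019.
\bibitem{GJ} M.R. Garey and D.S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\end{document}
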